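\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\es}{\varnothing}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\renewcommand{\subset}{\subseteq}
\newcommand{\ax}[2]{\smallskip\noindent{\bf #1} (#2):}

\begin{document}

\title[Ordinal Foundations for the Hodge-Theoretic Shapley Value]{Ordinal Foundations for the\\ Hodge-Theoretic Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
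Lim (2021) characterized the Hodge-theoretic extension of the Shapley value by five axioms, among them linearity and an exact identity called independency. We weaken this identity to an ordinal requirement: no regrouping of the other players makes a player strictly better off both as a member and as an outsider. On a fixed set of $n\neq3$ players, we determine all rules that satisfy this requirement together with efficiency, marginality and equal treatment, assuming neither linearity nor continuity. Such a rule evaluates each game by a member $\Phi^p$, $0\le p\le1$, of an explicit family, and $p$ can depend on the game only through the dividend of the grand coalition. The classification fails for $n=3$. When the player set varies and Lim's null-player axiom is added, $p$ is constant, and one instance of independency in one two-person game selects the Hodge-theoretic value $\Phi^{1/2}$. Each hypothesis of this characterization is a direct consequence of Lim's axioms.
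\end{abstract}

\maketitle

\noindent\emph{Keywords: Shapley value, partial coalitions, Hodge decomposition, ordinal axiom, marginality, functional equation}

\noindent\emph{JEL classification: C71. MSC2020 Classification: 91A12, 39B22, 05C57}

\section{Introduction}

The value of \citet{shapley1953} is the standard way to divide the proceeds of cooperation. It owes this position to two descriptions: a short list of axioms, and a formula that averages marginal contributions over random orders of arrival. The axiomatic case has grown stronger as the axioms have been weakened. Most notably, \citet{young1985} showed that linearity and the null-player axiom can give way to the requirement that a player's payoff depend only on her own marginal contributions.

These results concern the grand coalition. \citet{stern2019} used a Poisson equation on the hypercube to assign a payoff to every player at every coalition, with the Shapley value as the allocation at the grand coalition. \citet{lim2021a} proved that this Hodge-theoretic value is the only rule satisfying efficiency, linearity, symmetry, a null-player axiom and a new axiom, \emph{independency}. He also represented it by a random walk. The representation was extended to weighted graphs in \citet{lim2021b}, and the characterization reappears in \citet{lim2022}, with independency written as an equivalent reflection identity.

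Independency is the axiom that settles the payoffs at partial coalitions, and it asks a great deal. In every game, whatever a player would gain as a member from a regrouping of the others, she must lose \emph{exactly} as an outsider. This identity is a feature of the explicit solution of the Poisson equation \citep[Theorem 3.11]{stern2019}, and it is hard to defend on its own. Two questions follow. Can the identity be derived from a qualitative principle? If so, can this be done without linearity?

We answer both questions. Our axiom, \emph{ordinal independency}, says only that no regrouping of the others makes a player strictly better off both as a member and as an outsider. On a fixed set of $n\ne3$ players, Theorem \ref{main} classifies the rules that satisfy this axiom, efficiency, marginality and equal treatment. In each game such a rule agrees with a member of a family $(\Phi^p)_{0\le p\le1}$, in which $\Phi^0$ applies the Shapley value to subgames and $\Phi^{1/2}$ is the Hodge-theoretic value. The parameter $p$ may be any function of the dividend of the grand coalition, and it depends on nothing else. For variable player sets, Theorem \ref{hodge} shows that Lim's null-player axiom makes $p$ constant. The whole system of independency identities can therefore be reduced to a sign condition and one equation in one two-person game, while linearity is replaced by marginality. Lim's uniqueness theorem is a special case.

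Marginality and the induction in Lemma \ref{young} are Young's, and with exact independency that lemma alone would remove linearity. The main work here is to recover an exact identity from inequalities, for rules that are not assumed to be continuous or even measurable. The closest results in spirit concern the grand coalition. \citet{casajus2014} derive the one-parameter family of egalitarian Shapley values from a monotonicity axiom, and \citet{casajus2017} characterize the Shapley value by a sign condition on payoff changes. There too, linearity is a conclusion and one small number of players is exceptional. The rules $\Phi^p$ themselves are not new: they are differences of SHAP values, and for $0<p<1$ they are among the weighted decompositions of Stern and Tettenhorst. Our contribution is that ordinal independency leads to them.

Section \ref{review} recalls Lim's theorem, and Section \ref{family} describes the family $\Phi^p$. Section \ref{char} states the characterization and shows that its hypotheses are needed. Section \ref{prob} represents $\Phi^p$ by a random path of at most $2n$ steps. Section \ref{conclusion} concludes, and Section \ref{proofs} contains the proofs.

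\section{Review of the Hodge-theoretic value and Lim's axioms}\label{review}

Player sets are nonempty finite subsets $N$ of a countably infinite universe, and $n=|N|$. Let $\cG_N$ be the space of games $v:2^N\to\R$ with $v(\es)=0$. A \emph{rule on $N$} is a map $\Phi:\cG_N\times2^N\to\R^N$ with $\Phi(v,\es)=0$. The number $\Phi_i(v,S)$ is the payoff of player $i$ when $S$ forms, and it may be nonzero for $i\notin S$. We write $\Phi_i(v)$ for the function $\Phi_i(v,\cdot)$. A \emph{rule for all player sets} consists of a rule on each $N$.

Write $T\sim S$ if $S$ and $T$ differ in one player. For such a pair, put $\p_iv(S,T)=v(T)-v(S)$ if that player is $i$, and $\p_iv(S,T)=0$ otherwise. Given weights $\lambda(S,T)=\lambda(T,S)>0$, exactly one rule solves the Poisson equation
\begin{equation}\label{poisson}
\sum_{T\sim S}\lambda(S,T)\big(\Phi_i(v,S)-\Phi_i(v,T)\big)=\sum_{T\sim S}\lambda(S,T)\,\p_iv(T,S),\qquad S\subset N,\ i\in N;
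\end{equation}
see \citet[Proposition 4.3]{stern2019}. The \emph{Hodge-theoretic value} is the solution for $\lambda\equiv1$.

Let $S^{ij}$ be the image of $S$ under the transposition of $i$ and $j$, let $v^{ij}(S)=v(S^{ij})$, and let $v_{-i}$ be the restriction of $v$ to subsets of $N\setminus\{i\}$. Lim's axioms, imposed on all games, players and coalitions, are the following.

\ax{A1}{Efficiency} $\sum_{i\in N}\Phi_i(v,S)=v(S)$.

\ax{A2}{Linearity} $\Phi_i(v,S)$ is linear in $v$.

\ax{A3}{Symmetry} $\Phi_i(v^{ij},S^{ij})=\Phi_j(v,S)$.

\ax{A4}{Null-player} If $\p_iv\equiv0$, then $\Phi_j(v,S\cup\{i\})=\Phi_j(v,S)=\Phi_j(v_{-i},S)$ for $j\ne i$ and $S\subset N\setminus\{i\}$.

\ax{A5}{Independency} $\Phi_i(v,S)+\Phi_i(v,S\cup\{i\})$ is the same for all $S\subset N\setminus\{i\}$.

\begin{theorem}[\citealp{lim2021a}, Theorem 4.1]\label{lim}
A rule for all player sets satisfies {\bf A1--A5} if and only if it is the Hodge-theoretic value.
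\end{theorem}

Our proofs do not use this theorem.

\section{A one-parameter extension of the Shapley value}\label{family}

Let $x_j(S)=1$ if $j\in S$ and $x_j(S)=0$ otherwise. The unanimity games are $u_A=\prod_{j\in A}x_j$, and we abbreviate $u_{\{i,k\}}$ to $u_{ik}$. The coefficients in $v=\sum_{A\ne\es}c_A(v)u_A$ are the Harsanyi \emph{dividends}. In particular,
\[
c_N(v)=\sum_{S\subset N}(-1)^{n-|S|}v(S).
\]
For $p\in[0,1]$ and $A\subset N$, put $\chi^p_A=\prod_{j\in A}(x_j-p)$, with $\chi^p_\es=1$. By triangularity, each $f:2^N\to\R$ has a unique expansion $f=\sum_A\hat f_p(A)\chi_A^p$. Dividing the term indexed by $A$ equally among the members of $A$ gives the rule
\begin{equation}\label{phip}
\Phi_i^p(v,S)=\sum_{A\ni i}\frac{\hat v_p(A)}{|A|}\big(\chi_A^p(S)-\chi_A^p(\es)\big).
\end{equation}
The sum $\sum_{A\ni i}\hat v_p(A)\chi^p_A(S)/|A|$ is the SHAP value \citep{lundberg2017} of feature $i$ at the input $S$, for independent Bernoulli($p$) background features. Spectral formulas of this kind are known; see \citet{owen2014}, \citet{gorji2024}, and Proposition C.1 of the preprint \emph{A Spectral Theory of Explanations: Connecting SHAP Values with Formal Explanations} (arXiv:2612.40833).

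\begin{proposition}\label{basic}
For every $p\in[0,1]$, the rule $\Phi=\Phi^p$ satisfies {\bf A1--A4}, gives the Shapley value at $S=N$, and has the following property for all $v$ and $i$:
\begin{equation}\label{Ip}
(1-p)\,\Phi_i(v,S)+p\,\Phi_i(v,S\cup\{i\})\ \text{ is the same for all } S\subset N\setminus\{i\}.
\end{equation}
For $0<p<1$ it solves \eqref{poisson} with $\lambda(S,S\cup\{j\})=p^{|S|}(1-p)^{n-1-|S|}$, $j\notin S$. In particular, $\Phi^{1/2}$ is the Hodge-theoretic value. At a coalition $S$, the rule $\Phi^0$ gives the members their Shapley values in the subgame on $S$, and gives outsiders zero.
\end{proposition}

\begin{example}[A two-person project]
From $u_{ik}=\chi^p_{\{i,k\}}+p\chi^p_{\{i\}}+p\chi^p_{\{k\}}+p^2$ we get
\begin{equation}\label{pair}
\Phi_i^p(u_{ik})=\tfrac12x_ix_k+\tfrac p2(x_i-x_k)
\end{equation}
on any player set containing $i$ and $k$. If both partners join, each receives $1/2$. If only one joins, the absent partner pays her $p/2$. Thus $p$ is the fraction of her lost share for which she is compensated.
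\end{example}

\section{Ordinal characterization of $\Phi^p$}\label{char}

We keep A1 and replace A2, A3 and A5 by the following conditions.

\ax{B2}{Marginality} If $\p_iv=\p_iw$, then $\Phi_i(v)=\Phi_i(w)$.

\ax{B3}{Equal treatment} If $v^{ij}=v$, then $\Phi_i(v,S^{ij})=\Phi_j(v,S)$ for all $S\subset N$.

\ax{B5}{Ordinal independency} There are no $v$, $i$ and $S,T\subset N\setminus\{i\}$ such that
\[
\Phi_i(v,S)>\Phi_i(v,T)\quad\text{and}\quad\Phi_i(v,S\cup\{i\})>\Phi_i(v,T\cup\{i\}).
\]

B2 is Young's axiom, imposed at every coalition. It follows from Lim's axioms: by A1 and A4 a null player receives zero, and by A2 we may apply this to $v-w$. B3 is A3 restricted to games in which $i$ and $j$ are interchangeable; it appears in \citet[Theorem 3.4(c)]{stern2019}.

B5 follows at once from A5. It says that no choice of coalition by the others strictly dominates another from the point of view of player $i$. It involves only her two rankings of these choices, one as a member and one as an outsider. It does not compare the size of a gain with the size of a loss, and it allows a tie in one ranking to accompany a strict preference in the other.

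Our main theorem concerns one player set and uses no null-player axiom.

\begin{theorem}\label{main}
Let $|N|\ne3$. A rule $\Phi$ on $N$ satisfies {\bf A1}, {\bf B2}, {\bf B3} and {\bf B5} if and only if there is a function $\pi:\R\to[0,1]$ such that
\begin{equation}\label{class}
\Phi(v,S)=\Phi^{\pi(c_N(v))}(v,S)\qquad\text{for all } v\in\cG_N \text{ and } S\subset N.
\end{equation}
If $|N|\ge4$, the function $\pi$ is unique.
\end{theorem}

So for $n\neq3$ the axioms force the exact identity \eqref{Ip} in every game, with a weight $p$ common to all players. The dependence on $c_N(v)$ survives because this is the one dividend that every player can compute from her own marginal contributions. Either A4 or uniform continuity removes it.

\begin{theorem}\label{hodge}
Suppose that $\Phi$ is either
\begin{enumerate}[label={\rm(\alph*)}]
\item a rule for all player sets that satisfies {\bf A4}, or
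\item a rule on one set $N$, $|N|\ge4$, that is uniformly continuous in $v$.
\end{enumerate}
Then $\Phi$ satisfies {\bf A1}, {\bf B2}, {\bf B3} and {\bf B5} if and only if $\Phi=\Phi^p$ for a constant $p\in[0,1]$. Such a rule is the Hodge-theoretic value if and only if
\begin{equation}\label{one}
\Phi_i(u_{ik},\es)+\Phi_i(u_{ik},\{i\})=\Phi_i(u_{ik},\{k\})+\Phi_i(u_{ik},\{i,k\})
\end{equation}
for one pair $i\ne k$. In case {\rm(a)}, the player set in \eqref{one} may be taken to be $\{i,k\}$.
\end{theorem}

Equation \eqref{one} is a single instance of A5, so Theorem \ref{hodge}(a) and Proposition \ref{basic} contain Theorem \ref{lim}. The conclusion in case (a) covers three-player games as well. On a fixed player set, however, the exception in Theorem \ref{main} is real.

\begin{proposition}\label{sharp}
For $|N|=3$ there is a rule satisfying {\bf A1}, {\bf B2}, {\bf A3} and {\bf B5} that is not of the form \eqref{class}. For $|N|\ge4$, none of the four axioms in Theorem \ref{main} can be omitted. Nor can {\bf B5} be restricted to adjacent coalitions $S\sim T$, even for linear rules.
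\end{proposition}

The last statement marks a difference from A5, which is equivalent to its restriction to adjacent coalitions.

\begin{remark}
For $n\ge4$, the form \eqref{class} is still forced if $\Phi$ is defined, and the axioms are imposed, only on monotone games. Indeed, A1 and B2 show that adding $Kx_j$, $K\ge0$, to a monotone game adds $Kx_j$ to the payoff of $j$ and changes no other payoff. Hence for any $v\in\cG_N$ the function $\Phi_i(v+K\sum_jx_j)-Kx_i$ is the same for all large $K$. This extends $\Phi$ to a rule on $N$ with the same four properties, and Theorem \ref{main} applies.
\end{remark}

\section{Probabilistic representation of $\Phi^p$ via finite paths}\label{prob}

\citet[Theorem 5.1]{lim2021a} expresses $\Phi_i^{1/2}(v,S)$ as the expected sum of $\p_iv$ along the simple random walk from $\es$, stopped on reaching $S$. For $S\ne\es$ this walk takes at least $2^n-1$ steps on average. Indeed, the mean return time to $S$ is $2^n$, so the mean hitting time from any neighbor of $S$ is $2^n-1$. A much shorter path gives the same expectation, and it also gives a probabilistic meaning to $p$.

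Draw a provisional coalition $R$ by including each player independently with probability $p$. Starting from $\es$, let the members of $R$ join one at a time in uniformly random order. Then let the players in the symmetric difference $R\triangle S$ change status one at a time, again in uniformly random order. Call the resulting path $\es=X_0,X_1,\dots,X_\tau=S$. Each member of $S$ moves once, and each outsider moves twice or not at all, so $\tau\le2n-|S|$.

\begin{proposition}\label{path}
For all $p\in[0,1]$, $v\in\cG_N$, $S\subset N$ and $i\in N$,
\[
\Phi_i^p(v,S)=\E\Big[\sum_{m=1}^{\tau}\p_iv(X_{m-1},X_m)\Big].
\]
\end{proposition}

Up to reversal, each half of this path is the sampling scheme of \citet{strumbelj2010} for feature attributions.

\begin{example}[Glove game]
Let $i\in A$ and $S=\{i\}$. In the game $u_A$, player $i$ earns $1$ if the rest of $A$ is present when she joins, and $0$ otherwise. She earns $1$ in the first half of the path with probability $p^{|A|}/|A|$, and in the second half with probability $(1-p)p^{|A|-1}/|A|$. Hence $\Phi_i^p(u_A,\{i\})=p^{|A|-1}/|A|$. For the glove game $v=u_{12}+u_{13}-u_{\{1,2,3\}}$ we obtain $\Phi_1^p(v,\{1\})=p-p^2/3$. At $p=1/2$ this is the value $5/12$ computed by \citet{stern2019}.
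\end{example}

\section{Conclusion}\label{conclusion}

In the presence of efficiency, marginality, equal treatment and the null-player axiom, independency amounts to a qualitative principle and one number. The principle is that the other players cannot improve a player's payoff regardless of her own decision. It already yields linearity and confines the rule to a family that contains both the subgame Shapley value and the Hodge-theoretic value. The number is the compensation owed by the absent partner in a two-person project of unit worth. The Hodge-theoretic value is the rule that sets it to $1/4$.

We have not described all admissible rules on a fixed set of three players. It would also be interesting to know what ordinal independency implies without equal treatment, or when players have more than two levels of participation.

\section{Proofs of the results}\label{proofs}

For $i\notin S$ we have $v(S\cup\{i\})-v(S)=\sum_{B\subset S}c_{B\cup\{i\}}(v)$. By M\"obius inversion, B2 therefore says that $\Phi_i(v)$ depends only on the dividends $c_A(v)$ with $i\in A$.

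For fixed $p$, define $E_jf(S)=(1-p)f(S\setminus\{j\})+pf(S\cup\{j\})$. Then
\begin{equation}\label{Ej}
E_j\chi_A^p=0\ \text{ if } j\in A,\qquad E_j\chi_A^p=\chi_A^p\ \text{ if } j\notin A.
\end{equation}
Property \eqref{Ip} says that $E_if$ is constant for $f=\Phi_i(v)$. Equivalently, $\hat f_p(A)=0$ for every nonempty $A$ with $i\notin A$.

Let $Q=\{(a,b)\in\R^2:ab\ge0\}$. Then B5 says that
\begin{equation}\label{B5}
\big(\Phi_i(v,T)-\Phi_i(v,S),\ \Phi_i(v,S\cup\{i\})-\Phi_i(v,T\cup\{i\})\big)\in Q
\end{equation}
for all $S,T\subset N\setminus\{i\}$. We will turn these inequalities into equations by the following observation:
\begin{equation}\label{tie}
\text{a point of $Q$ whose coordinates sum to zero is the origin.}
\end{equation}

\begin{proof}[Proof of Proposition \ref{basic}]
Summing \eqref{phip} over $i$ gives $v(S)-v(\es)$, which is A1. A2 and A3 are clear from the definition. If $\p_iv\equiv0$, then $E_iv=v$, so the expansion of $v$ involves only sets $A\not\ni i$ and is also the expansion of $v_{-i}$. This gives A4. Property \eqref{Ip} follows from \eqref{Ej}. The map $v\mapsto\Phi^p(v,N)$ is efficient, linear and symmetric and gives null players zero, so it is the Shapley value \citep{shapley1953}. For $p=0$, formula \eqref{phip} reads $\sum_{i\in A\subset S}c_A(v)/|A|$, the dividend formula for the Shapley value of the subgame.

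Finally, let $0<p<1$. By \eqref{Ej}, $\sum_j(I-E_j)\Phi_i^p(v)=(I-E_i)v$. If $T$ differs from $S$ in player $j$, then for the stated weights
\[
\lambda(S,T)\big(f(S)-f(T)\big)=p^{|S|-1}(1-p)^{n-1-|S|}\,(I-E_j)f(S),
\]
whether or not $j\in S$. The factor on the right does not depend on $j$, and \eqref{poisson} follows. For $p=1/2$ the weights are constant.
\end{proof}

The proof of Theorem \ref{main} works on one slice $\cG_N^c=\{v\in\cG_N:c_N(v)=c\}$ at a time and uses four lemmas. The first adapts the induction of \citet{young1985} and reduces the theorem to \eqref{Ip}.

\begin{lemma}\label{young}
Let $\Phi$ satisfy {\bf A1}, {\bf B2} and {\bf B3}, and fix $c\in\R$ and $p\in[0,1]$. If \eqref{Ip} holds for all $i\in N$ and $v\in\cG_N^c$, then $\Phi=\Phi^p$ on $\cG_N^c$.
\end{lemma}

\begin{proof}
We use induction on the number of nonempty $A\subsetneq N$ with $c_A(v)\ne0$. Let $J$ be the intersection of these sets, with $J=N$ if there are none, and put $e_i=\Phi_i(v)-\Phi_i^p(v)$. If $i\notin J$, one of the sets omits $i$. Deleting its dividend keeps the game in $\cG_N^c$ and does not change $e_i$, by B2. Hence $e_i=0$ by induction.

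Fix a nonempty $B\subset N$, and let $\eta_i$ be the coefficient of $\chi_B^p$ in $e_i$. By the previous paragraph and \eqref{Ip}, $\eta_i=0$ unless $i\in B\cap J$. For $i,j\in B\cap J$ we have $v^{ij}=v$, so $e_i(S^{ij})=e_j(S)$ by B3. As $B^{ij}=B$, this gives $\eta_i=\eta_j$. Since $\sum_i\eta_i=0$ by A1, all $\eta_i$ vanish. Thus each $e_i$ is constant, and $e_i(\es)=0$.
\end{proof}

The second lemma describes the response of a rule to two-person projects. For $i\ne k$ and $t\in\R$, put
\[
D_{ik}^v(t)=\Phi_i(v+2tu_{ik})-\Phi_i(v).
\]
This is a function on $2^N$, and we write $D_{ik}^v(t;S)$ for its value at $S$.

\begin{lemma}\label{response}
Let $\Phi$ satisfy {\bf A1}, {\bf B2} and {\bf B3}.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\Phi_i\big(v+2\sum_{k\ne i}t_ku_{ik}\big)=\Phi_i(v)+\sum_{k\ne i}D_{ik}^v(t_k)$ for all real numbers $t_k$.
\item $D_{ik}^v$ depends only on the dividends $c_A(v)$ with $\{i,k\}\subset A$.
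\item $D_{ik}^v(t;S^{ik})=D_{ki}^v(t;S)$. Moreover, for $Z\subset N\setminus\{i,k\}$ there are numbers $\gamma_{ik}^v(t,Z)=\gamma_{ki}^v(t,Z)$, equal to zero for $t=0$, such that
\begin{align*}
D_{ik}^v(t;Z)&=0, & D_{ik}^v(t;Z\cup\{i\})&=\gamma_{ik}^v(t,Z),\\
D_{ik}^v(t;Z\cup\{k\})&=-\gamma_{ik}^v(t,Z), & D_{ik}^v(t;Z\cup\{i,k\})&=t.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
By B2, adding $2tu_{ik}$ affects only the payoffs of $i$ and $k$. So A1 gives
\begin{equation}\label{sumD}
D_{ik}^v(t)+D_{ki}^v(t)=2tu_{ik}.
\end{equation}
(a) Let $w=v+2\sum_{k\neq i}t_ku_{ik}$. For $k\ne i$, B2 gives $\Phi_k(w)=\Phi_k(v)+D_{ki}^v(t_k)$. By A1, $\Phi_i(w)-\Phi_i(v)=\sum_{k\neq i}\big(2t_ku_{ik}-D_{ki}^v(t_k)\big)$. Now use \eqref{sumD}.

(b) Put $v'=\sum_{A\ni i}c_A(v)u_A$ and $v''=\sum_{A\supseteq\{i,k\}}c_A(v)u_A$. By B2, $D_{ik}^v=D_{ik}^{v'}$ and $D_{ki}^{v'}=D_{ki}^{v''}$. By \eqref{sumD}, each of $D_{ik}$ and $D_{ki}$ determines the other, so both are the same at $v$ and at $v''$.

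(c) The games $v''$ and $v''+2tu_{ik}$ are invariant under the transposition of $i$ and $k$, so the first assertion follows from (b) and B3. Together with \eqref{sumD}, it gives $D_{ik}^v(t;S)+D_{ik}^v(t;S^{ik})=2tu_{ik}(S)$. The rest follows on defining $\gamma_{ik}^v(t,Z)=D_{ik}^v(t;Z\cup\{i\})$.
\end{proof}

Call the pair $\{i,k\}$ \emph{$p$-regular at $v$} if $\gamma_{ik}^v(t,Z)=pt$ for all $t$ and $Z$. The third lemma shows that one regular pair is enough to make B5 exact for its members.

\begin{lemma}\label{regular}
Let $\Phi$ satisfy {\bf A1}, {\bf B2}, {\bf B3} and {\bf B5}, and let $p\in[0,1]$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\{i,k\}$ is $p$-regular at $v$, then \eqref{Ip} holds for player $i$ at $v$.
\item If \eqref{Ip} holds for player $i$ at $v+2tu_{ik}$ for all $t\in\R$, then $\{i,k\}$ is $p$-regular at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S,T\subset N\setminus\{i\}$ with $k\in S\setminus T$, and let $(a,b)$ be the point in \eqref{B5}. By Lemma \ref{response}(c), the corresponding point for $v+2tu_{ik}$ is $(a+pt,\,b+(1-p)t)$. Taking $t=-a-b$ in \eqref{tie} gives $(1-p)a=pb$. This says that the expression in \eqref{Ip} has the same value at $S$ and at $T$. As $S\ni k$ and $T\not\ni k$ were arbitrary, the expression is constant.

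(b) The function $E_iD_{ik}^v(t)$ is constant. Comparing its values at $Z$ and $Z\cup\{k\}$ gives $p\gamma_{ik}^v(t,Z)=-(1-p)\gamma_{ik}^v(t,Z)+pt$, that is, $\gamma_{ik}^v(t,Z)=pt$.
\end{proof}

The fourth lemma produces the first regular pair. It describes a player who runs projects with three partners, and it is the reason why four players are needed.

\begin{lemma}\label{rigid}
Let $\gamma_0,\gamma_1,\gamma_2:\R\to\R$ vanish at $0$, and let $\alpha_0,\dots,\alpha_3,\beta_0,\dots,\beta_3\in\R$. For $(t_1,t_2,t_3)\in\R^3$ and $W\subset\{1,2,3\}$, define $P_W=(a_W,b_W)$ by
\begin{equation}\label{PW}
a_W=\alpha_{|W|}+\sum_{k\in W}\gamma_{|W|-1}(t_k),\qquad
b_W=\beta_{|W|}+\sum_{k\in W}t_k+\sum_{k\notin W}\gamma_{|W|}(t_k).
\end{equation}
Suppose that $P_W-P_{W'}\in Q$ for all $W,W'$ and all $(t_1,t_2,t_3)$. Then there is $p\in[0,1]$ such that $\gamma_0(t)=\gamma_1(t)=\gamma_2(t)=pt$ for all $t$.
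\end{lemma}

\begin{proof}
Write $\gamma=\gamma_1$, $\bar\gamma(t)=t-\gamma(t)$, $\delta=\gamma_1-\gamma_0$ and $\eps=\gamma_2-\gamma_1$. We omit braces in subscripts. Below, $A_m$ and $B_m$ are constants that do not depend on $(t_1,t_2,t_3)$.

\emph{Step 1: $\delta\equiv0$ or $\eps\equiv0$.} We have
\[
P_{12}-P_1=\big(A_1+\gamma(t_2)+\delta(t_1),\ B_1+\bar\gamma(t_2)+\eps(t_3)\big).
\]
Given $t_1$ and $t_3$, take $t_2=-A_1-B_1-\delta(t_1)-\eps(t_3)$. By \eqref{tie} the point is then the origin. Keeping $t_2$ and replacing $t_1,t_3$ by any $t_1',t_3'$, we get
\[
\big(\delta(t_1')-\delta(t_1),\ \eps(t_3')-\eps(t_3)\big)\in Q.
\]
If $\delta$ and $\eps$ were both nonconstant, the first coordinate could be made positive and the second negative. So one of them is constant, and hence zero.

We may assume that $\delta\equiv0$. To see this, put $\sigma=t_1+t_2+t_3$ and $W^c=\{1,2,3\}\setminus W$. The points $(\sigma-b_{W^c},\,\sigma-a_{W^c})$ also have all their differences in $Q$. They are of the form \eqref{PW}, with other constants and with $\gamma_j(t)$ replaced by $t-\gamma_{2-j}(t)$. This substitution exchanges $\delta$ and $\eps$, and it replaces $p$ by $1-p$ in the conclusion.

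\emph{Step 2: $\gamma$ and $\bar\gamma$ are nondecreasing.} Since $\gamma_0=\gamma$,
\[
P_1-P_2=\big(\gamma(t_1)-\gamma(t_2),\ \bar\gamma(t_1)-\bar\gamma(t_2)\big)\in Q.
\]
The coordinates sum to $t_1-t_2$, so both are nonnegative when $t_1>t_2$.

\emph{Step 3: $\eps\equiv0$.} Suppose that $\eps(r)\ne0$ for some $r$. We have
\[
P_{12}-P_\es=\big(A_2+\gamma(t_1)+\gamma(t_2),\ B_2+\bar\gamma(t_1)+\bar\gamma(t_2)+\eps(t_3)\big).
\]
By \eqref{tie}, $\gamma(t_1)+\gamma\big(-A_2-B_2-t_1-\eps(t_3)\big)=-A_2$ for all $t_1,t_3$. Comparing $t_3=r$ with $t_3=0$ shows that $\gamma$ has the nonzero period $\eps(r)$. A monotone periodic function is constant, so $\gamma_0=\gamma_1\equiv0$ and $\gamma_2=\eps$. With $H=\alpha_3-\alpha_1+\eps(t_1)+\eps(t_2)+\eps(t_3)$ and $B_3=\beta_3-\beta_1$, it follows that
\[
P_{123}-P_3=(H,\ B_3+t_1+t_2),\qquad P_{123}-P_1=(H,\ B_3+t_2+t_3).
\]
Take $t_1=K$ and $t_3=-K$, where $K>|B_3|+|r|$. For $t_2=0$ and for $t_2=r$, the two second coordinates have strictly opposite signs, so $H=0$ in both cases. Subtracting gives $\eps(r)=0$, a contradiction.

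\emph{Step 4: linearity.} Now $\gamma_0=\gamma_1=\gamma_2=\gamma$, and
\[
P_{123}-P_\es=\Big(A_4+\sum_k\gamma(t_k),\ B_4+\sum_k\bar\gamma(t_k)\Big).
\]
By \eqref{tie}, $\sum_k\gamma(t_k)$ is constant on the plane $t_1+t_2+t_3=\kappa$, where $\kappa=-A_4-B_4$. Comparing the points $(s,r,\kappa-s-r)$ and $(s+r,0,\kappa-s-r)$ gives $\gamma(s)+\gamma(r)=\gamma(s+r)$. An additive nondecreasing function is linear, and by Step 2 its slope lies in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A rule of the form \eqref{class} satisfies A1, B3 and B5 by Proposition \ref{basic}, since these axioms concern one game at a time and \eqref{Ip} implies B5. It satisfies B2 because $\p_iv$ determines $c_N(v)$. For $n\ge4$, \eqref{pair} gives
\[
\pi(c)=2\big(\Phi_i(cu_N+u_{ik},\{i\})-\Phi_i(cu_N,\{i\})\big),
\]
so $\pi$ is unique.

Conversely, let $\Phi$ satisfy the four axioms. For $n=1$, A1 determines $\Phi$. Let $N=\{1,2\}$ and $v=c_1x_1+c_2x_2+2tu_{12}$. By B2 and A1,
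\[
\Phi_1(v)=\Phi_1(c_1x_1+2tu_{12})=c_1x_1+\Phi_1(2tu_{12}).
\]
By A1 and B3, $\Phi_1(2tu_{12})=tx_1x_2+g(x_1-x_2)$ for a number $g$ that depends only on $t$. B5 gives $g(t-g)\ge0$, so $g=\pi(2t)\,t$ for some $\pi(2t)\in[0,1]$. By \eqref{pair} and A1, this is \eqref{class}.

From now on let $n\ge4$. Fix $c\in\R$ and put $v_0=cu_N$. By Lemma \ref{young}, it suffices to find $p\in[0,1]$ such that \eqref{Ip} holds for all players throughout $\cG_N^c$.

\emph{Step 1: symmetry at $v_0$.} Fix $t$. We claim that the functions
\[
(i,S)\mapsto\Phi_i(v_0,S)\qquad\text{and}\qquad(i,k,S)\mapsto D_{ik}^{v_0}(t;S)
\]
are unchanged when a permutation of $N$ is applied to all their arguments. Consider first a transposition that moves the first argument $i$. For the first function, invariance is B3. For the second function and the transposition $(i\,k)$, it is Lemma \ref{response}(c). For $(i\,l)$ with $l\notin\{i,k\}$, put $w=v_0+2t(u_{ik}+u_{lk})$. By B2,
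\[
\Phi_i(w)=\Phi_i(v_0)+D_{ik}^{v_0}(t),\qquad\Phi_l(w)=\Phi_l(v_0)+D_{lk}^{v_0}(t).
\]
Since $w^{il}=w$, applying B3 to $w$ and $v_0$ gives $D_{ik}^{v_0}(t;S)=D_{lk}^{v_0}(t;S^{il})$. Finally, a transposition $(l\,m)$ that fixes $i$ is obtained by applying $(i\,l)$, $(l\,m)$ and $(m\,i)$ in turn, and each of these moves the current first argument. This proves the claim.

Consequently $\Phi_i(v_0,S)$ depends only on $|S|$ and on whether $i\in S$. Also, there are functions $g_0,\dots,g_{n-2}$, vanishing at $0$, such that $\gamma_{ik}^{v_0}(t,Z)=g_{|Z|}(t)$ for all pairs $\{i,k\}$.

\emph{Step 2: regularity at $v_0$.} Choose four distinct players, labeled $i,1,2,3$, and a set $Z$ of $m$ further players, where $0\le m\le n-4$. Put $w=v_0+2\sum_{k=1}^3t_ku_{ik}$ and
\[
P_W=\big(-\Phi_i(w,Z\cup W),\ \Phi_i(w,Z\cup W\cup\{i\})\big),\qquad W\subset\{1,2,3\}.
\]
By Step 1 and Lemma \ref{response}(a),(c), these points have the form \eqref{PW} with $\gamma_j=g_{m+j}$. By \eqref{B5} their differences lie in $Q$. Lemma \ref{rigid} shows that $g_m,g_{m+1},g_{m+2}$ are the same linear function, with slope in $[0,1]$. Consecutive triples overlap, so there is one $p\in[0,1]$ such that every pair is $p$-regular at $v_0$.

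\emph{Step 3: extension to the slice.} We prove \eqref{Ip} for all players at $v\in\cG_N^c$, by induction on the number $\nu(v)$ of sets $A$ with $3\le|A|<n$ and $c_A(v)\ne0$.

Suppose that $\nu(v)=0$. Take any pair $\{i,k\}$ and put $s=c_{\{i,k\}}(v)/2$. By Lemma \ref{response}(b),
\[
D_{ik}^v(t)=D_{ik}^{v_0+2su_{ik}}(t)=D_{ik}^{v_0}(s+t)-D_{ik}^{v_0}(s).
\]
By Step 2 the pair is $p$-regular at $v$, and Lemma \ref{regular}(a) applies.

Suppose that $\nu(v)>0$. Choose a set $A$ counted by $\nu(v)$ and put $v'=v-c_A(v)u_A$. Let $i$ be any player. Since $A\ne N$, there is $k\ne i$ with $\{i,k\}\not\subset A$. All the games $v'+2tu_{ik}$ lie in $\cG_N^c$ and have a smaller value of $\nu$. By induction and Lemma \ref{regular}(b), $\{i,k\}$ is $p$-regular at $v'$. By Lemma \ref{response}(b) it is $p$-regular at $v$, and Lemma \ref{regular}(a) gives \eqref{Ip} for $i$ at $v$. This completes the induction, and we set $\pi(c)=p$.
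\end{proof}

\begin{proof}[Proof of Theorem \ref{hodge}]
Each $\Phi^p$ satisfies the axioms, by Proposition \ref{basic}. Conversely, suppose that $\Phi$ satisfies them.

(a) For $|M|\ge4$, let $p_M=\pi(0)$, where $\pi$ is the function given by Theorem \ref{main} on the player set $M$. Let $N\subsetneq M$ and $v\in\cG_N$, and define $w\in\cG_M$ by $w(S)=v(S\cap N)$. The players in $M\setminus N$ are null in $w$, so $c_M(w)=0$. Applying A4 repeatedly to $\Phi$ and to $\Phi^{p_M}$, we get
\[
\Phi_i(v,S)=\Phi_i(w,S)=\Phi_i^{p_M}(w,S)=\Phi_i^{p_M}(v,S),\qquad i\in N,\ S\subset N.
\]
Thus $\Phi=\Phi^{p_M}$ on every player set properly contained in $M$. Fix a two-player set $N_0=\{i,k\}$, and put $p=2\Phi_i(u_{ik},\{i\})$, computed on $N_0$. Given any $N$, choose $M\supsetneq N\cup N_0$ with $|M|\ge4$. Then $p_M=p$ by \eqref{pair}, so $\Phi=\Phi^p$ on $N$.

(b) Fix $c$. By uniform continuity, $\Phi_i(v+cu_N,\{i\})-\Phi_i(v,\{i\})$ is bounded in $v$, as one sees by adding $cu_N$ in a fixed number of small steps. For $v=tu_{ik}$, \eqref{class} and \eqref{pair} show that this difference equals
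\[
\tfrac t2\big(\pi(c)-\pi(0)\big)+\Phi_i(cu_N,\{i\}).
\]
Letting $t\to\infty$ gives $\pi(c)=\pi(0)$.

In both cases, \eqref{pair} turns \eqref{one} into $p/2=-p/2+1/2$, which holds exactly when $p=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $n=3$, $\gamma(t)=\tanh t$ and $\bar\gamma(t)=t-\tanh t$. Both functions are odd and nondecreasing. If $c_N(v)\ne0$, put $\Phi(v,\cdot)=\Phi^{1/2}(v,\cdot)$. If $c_N(v)=0$, put $t_{ik}=c_{\{i,k\}}(v)/2$ and
\[
\Phi_i(v)=c_{\{i\}}(v)\,x_i+\sum_{k\ne i}\big(t_{ik}x_ix_k+\gamma(t_{ik})(x_i-x_k)\big).
\]
A1, B2 and A3 are immediate, and B5 needs checking only when $c_N(v)=0$. In that case the point in \eqref{B5} is
\[
\sum_{k\ne i}\big(x_k(S)-x_k(T)\big)\big(\gamma(t_{ik}),\bar\gamma(t_{ik})\big).
\]
The sum has two terms, with coefficients in $\{0,\pm1\}$. By oddness it equals $\big(\gamma(s)-\gamma(r),\,\bar\gamma(s)-\bar\gamma(r)\big)$ for some $s,r\in\R$, and this point lies in $Q$. Since $\Phi_i(2tu_{ik},\{i\})=\tanh t$ is not linear in $t$, the rule is not of the form \eqref{class}.

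Now let $n\ge4$. For each axiom we give a rule that satisfies the other three and is not of the form \eqref{class}.

\emph{Without A1.} Take the zero rule.

\emph{Without B2.} Use $\Phi^{1/2}$ if $v(N)\ge0$, and $\Phi^0$ otherwise. The games $u_{ik}$ and $-u_{ik}$ would require $\pi(0)=1/2$ and $\pi(0)=0$, respectively.

\emph{Without B3.} Order the players. In \eqref{phip} with $p=1/2$, give the whole term indexed by $A$ to the first member of $A$. This rule is efficient and linear, gives null players zero, and satisfies A5 by \eqref{Ej}. If $i$ precedes $k$, then $\Phi_i(u_{ik},\{i\})=0$ and $\Phi_k(u_{ik},\{k\})=1/2$, so B3 fails.

\emph{Without B5.} Put $\Phi(v,S)=\Phi^0(v,S)$ for $|S|\le1$, and $\Phi(v,S)=\Phi^1(v,S)$ for $|S|\ge2$. This rule is linear and satisfies A1, B2 and B3. For distinct $i,k,l$ we have $\Phi_i(u_{ik},\{i\})=0$ and $\Phi_i(u_{ik},\{i,l\})=1/2$, whereas these payoffs are equal under every $\Phi^p$. The rule does satisfy \eqref{B5} when $T=S\cup\{j\}$. If $S=\es$, the first coordinate vanishes because $\Phi^0$ gives outsiders zero. If $S\ne\es$, the second coordinate vanishes by \eqref{Ip} with $p=1$. This also proves the last assertion.
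\end{proof}

\begin{proof}[Proof of Proposition \ref{path}]
Both sides make sense for all functions $v:2^N\to\R$, are linear in $v$, and vanish on constants. So let $v=\chi_A^p$ with $A\ne\es$. Fix $T\subset N$ and a uniformly random ordering of $N$, independent of $R$. Starting from $R$, go through the players in this order and give each the status she has in $T$. After the players in a set $Y$ have been treated, the coalition is $(T\cap Y)\cup(R\setminus Y)$.

The variables $x_j(R)-p$ are independent and have mean zero. Given the ordering, the expected value of $\chi_A^p$ at this coalition is therefore $\chi_A^p(T)$ if $A\subset Y$, and zero otherwise. So the conditional expectation of the increment at the turn of player $i$ is $\chi_A^p(T)$ if she is the last member of $A$ in the ordering, and zero otherwise. Her expected increment is thus $\chi_A^p(T)/|A|$ if $i\in A$, and zero if $i\notin A$.

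Now discard the turns at which nothing changes. For $T=S$ we obtain the law of the second half of the path $(X_m)$. For $T=\es$ we obtain the law of the first half, traversed backward. Hence the expected total is $\big(\chi_A^p(S)-\chi_A^p(\es)\big)/|A|$ for $i\in A$ and zero for $i\notin A$, in agreement with \eqref{phip}.
\end{proof}

\end{document}
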